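# Stable Re-entrant Lines with Arbitrarily Fast Growth of Delay in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the stability of a buffer priority policy at all loads places no limit on its heavy traffic performance. For every function $f:\mathbb N\to\mathbb N$ we construct a re-entrant line, with Poisson arrivals, exponential service times and preemptive buffer priorities, that is stable at every load $\rho<1$. Its steady state population exceeds $f(\lceil 1/(1-\rho)\rceil)$ with probability tending to one as $\rho\uparrow1$. One route and one priority ordering serve for all $f$, with service rates depending on $f$. For computable $f$ the rates can be rational, with a route depending on $f$. Hence there are stable lines that admit no functional bound with a pole of finite order, and whose face based upper bound programs are infeasible at all loads near one. The proof embeds the iteration of an arbitrary continuous piecewise affine map in a re-entrant line. It also gives lines that alternate between stability and transience as the arrival rate increases.

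**Keywords:** Queueing networks, buffer priority policies, stability, heavy traffic, functional bounds.

## 1 Introduction

Linear programs that bound the mean population of a queueing network at a given load were developed in [1, 2]. Bounds valid at all loads, with a pole of order $M$ at $\rho=1$, were obtained in [3]. In [4], Morrison and Kumar sharpened both kinds of bound by using a separate quadratic on each face of the state space, and suggested raising $M$ until the program becomes feasible.

This leaves open whether any such $M$ need exist for a policy that is stable at all loads. Under the conditions of [5], the steady state population of a priority network is of order $1/(1-\rho)$. We know of no earlier priority network that is stable at all loads and has faster than polynomial growth.

In this paper we show that no growth law holds. For every $f:\mathbb N\to\mathbb N$ there is a Markovian re-entrant line under preemptive buffer priorities whose fluid model is stable for all $\rho<1$, and whose steady state population $|x|$ satisfies

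$$\lim_{\rho\uparrow1}P\Big(|x|>f\big(\lceil 1/(1-\rho)\rceil\big)\Big)=1. \tag{1}$$

Only the arrival rate varies in (1). By Little's law the mean delay is also arbitrarily large. We further show that the stable arrival rates of a line need not form an interval.

The closest earlier results are in [6, 7]. In [6], a fluid stable network is shown to have heavy tails at a fixed load, under a randomized state dependent policy. In [7], counter machines are simulated by deterministic nonpreemptive priority networks with finite buffers and zero service times. Neither concerns the dependence on load. Nonmonotone stability conditions appear in [8]. In [9] it is asked whether the stable arrival rates along a ray form an interval. A positive answer is derived there from a monotonicity condition reported to hold for a wide class of networks. Theorem 9.2 shows that this condition fails for some preemptive priority lines.

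The construction uses several known ideas. It is driven by an oscillation of the kind found in [10], and one Lyapunov function is of the virtual station type [11]. Pairs of angles with alternating good approximations are familiar from [12]. The case of rational rates adapts Hooper's recursion [13] and the usual coding of stacks by real numbers, see [14].

## 2 The network model

Customers arrive in a Poisson stream of rate $\lambda$ and visit $L$ buffers in a fixed order. Each buffer has unlimited capacity, belongs to a single server station, and has exponential service times of positive mean. All these times are independent. Each station serves its nonempty buffer of highest priority, preemptively.

The vector $x$ of buffer contents is a Markov chain, which can reach the empty state from every state. We write $|x|$ for the population and $\rho$ for the largest nominal load of a station. A *line* means the route, the service rates and the priorities, with $\lambda$ left free.

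A *fluid solution* $\bar x\ge0$ is obtained by replacing the arrival and service processes by their means. In it, the capacity that a station leaves unused by a buffer and those above it can accumulate only when all these buffers are empty. We call the line *stable* at $\lambda$ if, for some $T$, every fluid solution vanishes after time $T|\bar x(0)|$. The chain is then positive recurrent [15], and all its steady state moments are finite [16]. The following criterion is known, see [17].

**Lemma 2.1.** *If every fluid solution is zero at some time, the line is stable.*

**Proof:** Fluid solutions are uniformly Lipschitz, and are preserved by shifts, scaling and locally uniform limits. By compactness there is a $T$ such that each solution halves its norm at some time before $T|\bar x(0)|$. It therefore reaches zero by time $2T|\bar x(0)|$, and is $O(|\bar x(0)|)$ until then. The last bound also prevents it from leaving zero. □

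## 3 A re-entrant line as a system of particles

Let $K_b\ge0$ and $a_{bh}\ge0$ be given for $1\le b\le n$ and $0\le h\le n$, with $K_b<1+\sum_ha_{bh}$. Fix $\delta\in(0,1/2)$ with $\delta K_b<1$ for all $b$, and put

$$\mu_b=1+\sum_h a_{bh}-\delta K_b .$$

The route consists of *units* $1,\dots,n$. Unit $b$ is made up of the following buffers, in this order:

- a *gate*, of rate $\mu_b$, at a station numbered $b$;
- a *limiter*, of rate $1$, at a station of its own;
- for each $b'$ with $a_{b'b}>0$, a *tap* at station $b'$, of mean service time $a_{b'b}/\mu_{b'}$.

The taps corresponding to $a_{b'0}$ precede unit 1. Each gate has the lowest priority at its station, and among taps the earlier one on the route has priority. We call all this the *core*. It is followed by one last buffer, of rate $1-\delta$, at a station of its own.

Write $\lambda=1-\delta r$. At $r=1$ every station of the core has load below one. Hence

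$$\rho=\frac{\lambda}{1-\delta},\qquad 1-\rho=\frac{\delta(r-1)}{1-\delta}.$$

We always take $r>1$. The line is then stable whenever the core is.

Put $W_0(t)=rt$, and define $X_b$ and $W_b$ by letting $\delta(X_b-W_{b-1})$ be the content of gate $b$ and $\delta(W_b-X_b)$ that of limiter $b$. This gives ordered particles

$$W_0\le X_1\le W_1\le\dots\le X_n\le W_n .$$

Write $y_b=W_b-X_b$, and write $[g]=[g]_s^t=g(t)-g(s)$ for increments. The *free motion* of gate $b$ is

$$Y_b(t)=K_bt-\sum_ha_{bh}W_h(t).$$

Up to noise, $X_b$ follows its free motion unless it is pushed from behind, and $W_b$ moves only when pushed.

**Definition 3.1: A $\Delta$-path.** This is an ordered family as above, right continuous with left limits and with jumps of size at most $\Delta$, such that for all $s\le t$ and $b\geq 1$,

$$[X_b-Y_b]\ge-\Delta,\quad\text{and}\quad [X_b-Y_b]\le\Delta\ \text{ if } X_b>W_{b-1}\text{ on }(s,t); \tag{2}$$

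$$[W_b]\ge-\Delta,\quad\text{and}\quad [W_b]\le\Delta\ \text{ if } y_b>0\text{ on }(s,t). \tag{3}$$

Only increments matter here, so the origins of time and space may be shifted. Constants denoted $c$, $C$ or $O(\cdot)$ may depend on the line, but not on $r$, the path or the time interval.

**Lemma 3.2.** *(i) After a finite time, every fluid solution has empty taps and is a $0$-path.*

*(ii) Suppose the taps start empty, and the Poisson processes that drive arrivals and services stay within $\Delta\ge1$ of their means on $[0,T]$. Then the particles form an $O(\Delta)$-path on $[0,T]$.*

**Proof:** We first show, by induction along the route, that each tap in (ii) holds $O(\Delta)$ customers. A limiter or the arrival stream emits at most $t-s+O(\Delta)$ customers in $[s,t]$. By the induction hypothesis, the same bound holds for the input to the current tap and to each earlier one. The mean service times of the taps at station $b$ sum to $\sum_ha_{bh}/\mu_b<1$. So, while it is positive, the work in the current tap and those above it decreases at a fixed rate, up to $O(\Delta)$. This proves the claim. The same induction shows that the taps of a fluid solution empty and stay empty.

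Counting customers, gate $b$ completes $t-s-\delta[X_b]+O(\Delta)$ services in $[s,t]$. Limiter $h$ and each of its taps complete $t-s-\delta[W_h]+O(\Delta)$, and this also holds for the taps with $h=0$. Hence the idle time of limiter $b$ is $\delta[W_b]+O(\Delta)$, and that of station $b$ is $(\delta/\mu_b)[X_b-Y_b]+O(\Delta)$. Idle time is nonnegative, and vanishes while the station is occupied. This gives (2) and (3), with no error in the fluid case. □

Looking back to the last contact between neighbors, (2) and (3) give

$$X_b(t)=\max\Big\{X_b(s)+[Y_b]_s^t,\ \sup_{s\le u\le t}\big(W_{b-1}(u)+[Y_b]_u^t\big)\Big\}+O(\Delta), \tag{4}$$

$$W_b(t)=\max\Big\{W_b(s),\ \sup_{s\le u\le t}X_b(u)\Big\}+O(\Delta). \tag{5}$$

Suppose that $K_b-a_{b0}\le S$ for all $b$, and that $r\le S$. Then $[Y_b]\le S(t-s)+O(\Delta)$, and induction on $b$ yields

$$-\Delta\le[W_b]\le S(t-s)+O(\Delta),\qquad |[X_b]|=O(t-s+\Delta). \tag{6}$$

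Finally, if $[Y_b]\ge c(t-s)-O(\Delta)$ throughout an interval, with $c\ge0$, then on that interval

$$y_b(t)\le\big(y_b(s)-c(t-s)\big)^++O(\Delta). \tag{7}$$

## 4 The construction

We use two groups of units. One spreads out while the other is at rest and is swept up from behind, and then they exchange roles. Numbers are stored as gaps between neighboring particles. Sweeping up the gaps of one group creates those of the other.

Fix $m$. Give the indices $i=1,\dots,2m+2$ the *labels* $j(i)=0,1,\dots,m,0,1,\dots,m$. Let $c_{ji}$ be given for $1\le j\le m$, with $c_{ji}\ge0$ for $i\le m+1$ and $c_{ji}\le0$ for $i>m+1$. The units, in route order, are

$$\underbrace{\alpha_1,\alpha_1',\dots,\alpha_{2m+2},\alpha_{2m+2}',A}_{\text{group }A},\qquad \underbrace{\beta_0,\beta_1,\beta_1',\dots,\beta_m,\beta_m',B}_{\text{group }B},\qquad e_1,\dots,e_m .$$

The units just before $A$ and $B$ are also written $A-1$ and $B-1$. Choose constants in the following order.

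1. Put $c_*=\max_j\sum_i|c_{ji}|$. Take $k\ge10$ and $s_1<\dots<s_m$ so that the intervals $[s_j-8c_*,s_j]$ are disjoint and lie in $[0.8k,0.9k]$.
2. Put $V_A=1+1/k$. Take $\theta>0$ and increasing $\sigma_i$ so that the intervals $[\sigma_i,\sigma_i+\theta]$ are disjoint and lie in $(1,V_A)$.
3. Put $S=5k$, $H=3S/2$, $a_B=S+1$ and $a_A=(S+1)(S+2)$. Take $\kappa_j=4^j\kappa_0>0$ with $\kappa_mH\le1/(2ka_A)$.
4. Take $\eta>0$ sufficiently small, and then $\Lambda\in(1,1+\eta]$. Put $V_B=\Lambda(k+1)$.

The constants in terms written $O(\eta)$ depend only on the choices made before step 4.

Let $U_j=W_{\beta_j}+W_{e_j}/\kappa_j-Ht$. The free motions are given in the table. In addition, every gate of group $A$ has the term $-a_AW_B$, and every gate of group $B$ has the term $-a_BW_A$.

| Unit | Free motion |
|---|---|
| $\alpha_i$ | $\sigma_it$ |
| $\alpha_i'$, label $0$ | $(\sigma_i+\theta)t-\theta(W_0-t)/\eta$ |
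| $\alpha_i'$, label $j\ge1$ | $(\sigma_i+\theta)t-U_j/2-W_B$ |
| $A$ | $V_A\big((1+\eta)t-(\eta/\theta)(W_{\alpha_1'}-\sigma_1t)\big)-\eta U_m$ |
| $\beta_0$ | $t-(W_0-t)/\eta$ |
| $\beta_j$ | $s_jt-2\Lambda\sum_i(c_{ji}^+W_{\alpha_i}+c_{ji}^-W_{\alpha_i'})$ |
| $\beta_j'$ | $s_jt-2\Lambda\sum_i(c_{ji}^+W_{\alpha_i'}+c_{ji}^-W_{\alpha_i})$ |
| $B$ | $V_B\big((1+\eta)t-\eta W_{\beta_0}\big)$ |
| $e_j$ | $\kappa_j(Ht-W_{\beta_j'})$ |

Here $c^\pm=\max(\pm c,0)$. All the weights $a_{bh}$ are nonnegative, $K_b-a_{b0}\le S$, and $K_b<1+\sum_ha_{bh}$. The table therefore defines a line, whose rates do not depend on $\lambda$. We measure the spare capacity by

$$p=(r-1)/\eta,$$

which is a constant multiple of $1-\rho$.

For $r\le S$, (6) gives

$$\begin{aligned}[Y_A]&=(V_A+O(\eta))(t-s)-a_A[W_B]+O(\Delta),\\ [Y_B]&=(V_B+O(\eta))(t-s)-a_B[W_A]+O(\Delta),\end{aligned} \tag{8}$$

$$\tfrac12\kappa_jS(t-s)-O(\Delta)\le[Y_{e_j}]\le\tfrac32\kappa_jS(t-s)+O(\Delta). \tag{9}$$

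The coefficients of $t-s$ in (8) exceed $1$. Let $\bar V_A=V_A+O(\eta)$ and $\bar V_B=V_B+O(\eta)$ be upper bounds for them. Since $1/V_A+1/V_B\ge1-\eta$, there is a $C_0\ge1$, independent of $\eta$, such that

$$r\,(1/\bar V_A+1/\bar V_B)>1\quad\text{whenever } p>C_0. \tag{10}$$

## 5 One cycle of the oscillation

Let $\underline W_A=W_0$ and $\underline W_B=W_A$ be the particles just behind the two groups. In the next lemma the final error does not involve the initial error $E$. This keeps errors from compounding over many cycles.

**Lemma 5.1.** *Let $r\le S$ and $\{G,G'\}=\{A,B\}$. Consider a $\Delta$-path on $[0,2(W_{G'}(0)-W_0(0))]$ such that, at time $0$,*

$$W_G-\underline W_G\le E,\qquad W_{G'}-W_{G'-1}\ge\zeta>0 .$$

*Put $\epsilon=E+\Delta$, and suppose that $\epsilon/\zeta$ is sufficiently small. Then there is a $T>0$ with $W_{G'}(T)-\underline W_{G'}(T)=O(\Delta)$. Moreover, for $t\le T$ and every unit $b$ of group $G'$,*

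$$W_{G'}(t)=W_{G'}(0)+O(\epsilon),\qquad W_b(t)=\max\{W_b(0),\underline W_{G'}(t)\}+O(\epsilon).$$

**Proof:** If $G=A$, then $[W_A]_0^t\ge t-E$. If $G=B$, then (2) and (8) give $[W_B]_0^t\ge t-a_B[W_A]_0^t-O(\epsilon)$. Since also $[W_A]_0^t\le[W_B]_0^t+E$, we get $[W_B]_0^t\ge t/(S+2)-O(\epsilon)$. In both cases the choice of $a_A$ and $a_B$ yields

$$[Y_{G'}]_0^t\le-t+O(\epsilon).$$

One of $y_{G'}$ and $X_{G'}-W_{G'-1}$ is initially at least $\zeta/2$. By (6), it stays positive on an interval $[0,c\zeta]$. If it is the second, (2) and (3) give $y_{G'}(t)\ge t-O(\epsilon)$ there. So in either case $y_{G'}>0$ on $(t_0,c\zeta]$, for some $t_0=O(\epsilon)$.

Let $T$ be the next zero of $y_{G'}$. From $t_0$ until then $W_{G'}$ moves by at most $\Delta$. In particular $T$ exists, since $W_0$ cannot overtake $W_{G'}$.

By (8), $[Y_G]\ge t-s-O(\Delta)$ on $[t_0,T]$. By (7), $y_G=O(\Delta)$ on $[t_1,T]$ for some $t_1=O(\epsilon)$. Hence $[W_G]\ge t-s-O(\Delta)$ on that interval, and every gate of group $G'$ has $[Y_b]\le-(t-s)+O(\Delta)$ there. Induction along the group, with (4) and (5), gives

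$$W_b(t)\le\max\{W_b(t_1),\underline W_{G'}(t)\}+O(\Delta).$$

The matching lower bound follows from (3) and the ordering, and (6) covers $[0,t_1]$. Finally,

$$W_{G'}(T)=X_{G'}(T)\le\max\big\{X_{G'}(t_1)-(T-t_1),\ W_{G'-1}(t_1),\ \underline W_{G'}(T)\big\}+O(\Delta).$$

The first two entries lie below $W_{G'}(T)$ by a fixed fraction of $\zeta$. So the third is within $O(\Delta)$ of it. □

A cycle begins with group $B$ collapsed. We describe such a state by its *scale* $\tau$ and its *stored values* $u_i$:

$$W_A-W_0=r\tau/k,\qquad W_{\alpha_i'}-W_{\alpha_i}=\theta\tau(1-u_i).$$

Put

$$v_0=\min(p,1),\qquad v_j=\Big(\sum_ic_{ji}(1-u_i)\Big)^+\quad(1\le j\le m).$$

One cycle replaces $u$ by $v$ and multiplies the scale by about $\Lambda$.

**Lemma 5.2.** *Let $p\le C_0$. Consider a $\Delta$-path on $[0,3\tau]$ on which all $y_{e_j}\le\Delta$. Suppose that at time $0$ its scale is $\tau$, $W_B-W_A\le E$, and $W_A-W_{A-1}\ge\zeta>0$. Put $\epsilon=E+\Delta$, and suppose that $\epsilon/\zeta$ is sufficiently small.*

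*Then at some time in $[\tau/2,2\tau]$ we have $W_B-W_A=O(\Delta)$ and $W_A-W_{A-1}\ge c\tau$, and until then $W_B>W_0$. Up to errors $O(\epsilon/\tau)$, the new scale $\tau'$ and values $u'$ have the following properties.*

*(i) $1-O(\eta)\le\tau'/\tau\le\Lambda(1-\eta\theta v_m)$.*

*(ii) $u_i'$ depends only on the label of $i$, and $-O(\eta)\le u_i'\le1$.*

*(iii) $u_i'=v_{j(i)}+O(\eta)$ if $j(i)=0$ or $v_{j(i)}\le1/2$.*

*(iv) If $p\le1$ and $v_m=0$, then $\tau'/\tau=\Lambda$ and the term $O(\eta)$ in (iii) vanishes.*

**Proof:** Write $\approx$ for equality up to $O(\epsilon)$, and put $\hat r=\min(r,1+\eta)$. The $v_j$ are bounded independently of $\eta$, because $0\le1-u_i\le r/(k\theta)$.

*First half.* Apply Lemma 5.1 with $G=B$. For a time $T_1\approx\tau/k$, the particle $W_A$ is at rest, and the particles of group $A$ follow $\max\{W_b(0),W_0(t)\}$, up to $O(\epsilon)$. Formulas (4) and (5) are Lipschitz in the supremum norm. We may therefore substitute these paths and solve for group $B$ in route order, measuring positions from $W_A$.

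First, $W_{\beta_0}\approx(1-p)^+t$. The free motions of $\beta_j$ and $\beta_j'$ have slopes in $[s_j-8c_*,s_j]$, so no pair is pushed by an earlier one. The gap within pair $j$ is thus the reflection at zero of

$$[Y_{\beta_j'}-Y_{\beta_j}]_0^t=2\Lambda\sum_ic_{ji}\,[W_{\alpha_i}-W_{\alpha_i'}]_0^t .$$

The gaps of group $A$ are swept up in the order of $i$. Hence all positive contributions precede all negative ones, and the final gap is $\approx2\Lambda\theta\tau v_j$. Lastly, $W_B\approx V_B\hat rt$. At time $T_1$, all the pairs lie between $0.8\tau$ and $0.9\tau$, up to $O(\epsilon)$, and

$$W_B\approx R:=\Lambda V_A\hat r\tau .$$

*Second half.* Restart time, and apply Lemma 5.1 with $G=A$ and $\zeta=c\tau$. For a time $T_2$, the particle $W_B$ is at rest while $W_A$ sweeps up group $B$. The part of gap $j$ swept up by time $t$ is

$$P_j(t):=\min\big\{(W_A(t)-W_{\beta_j}(0))^+,\ 2\Lambda\theta\tau v_j\big\}\approx[W_{\beta_j}-W_{\beta_j'}]_0^t .$$

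The speed ranges in (9) are positive, disjoint and increasing in $j$. So (4) gives $[W_{e_j}]\approx[Y_{e_j}]$, and hence $[U_j]_0^t\approx P_j(t)$.

Since $P_j$ is nondecreasing up to $O(\epsilon)$, we have $[Y_{\alpha_i'}]\le(\sigma_i+\theta)(t-s)+O(\epsilon)$. As $r<\sigma_1$, induction along group $A$ gives

$$W_{\alpha_i}\approx\sigma_it,\qquad W_{\alpha_i'}\le(\sigma_i+\theta)t+O(\epsilon).$$

The gaps with label $0$ are $\approx\theta(1-p)^+t$. By (8), gate $A$ is faster than all of these particles. Therefore

$$W_A(t)\approx[Y_A]_0^t\approx V_A\hat rt-\eta P_m(t). \tag{11}$$

In particular $[P_j]\le2(t-s)+O(\epsilon)$. For a label $j\ge1$, it follows that $Y_{\alpha_i'}$ is nondecreasing up to $O(\epsilon)$, so $y_{\alpha_i'}\approx0$ by (7). Now (4) gives

$$W_{\alpha_i'}(t)-W_{\alpha_i}(t)\approx\sup_{0\le s\le t}\big\{\theta(t-s)-\tfrac12[P_j]_s^t\big\}. \tag{12}$$

This depends only on $j$, and lies between $0$ and $\theta t+O(\epsilon)$. By (11), $P_j(s)\approx0$ for $s\le2\tau/3$. If $v_j\le1/2$, we thus have $\theta s-P_j(s)/2\ge-O(\epsilon)$ for all $s$. The supremum is then attained at $s=0$, up to $O(\epsilon)$, and the final gap is $\approx\theta(T_2-\Lambda\tau v_j)$.

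Since $W_A(T_2)\approx R$, (11) yields

$$T_2\approx\Lambda\tau\Big(1+\frac{2\eta\theta v_m}{V_A\hat r}\Big),\qquad \tau'\approx\frac kr(R-rT_2)\approx\Lambda\tau\Big((k+1)\frac{\hat r}{r}-k-\frac{2k\eta\theta v_m}{V_A\hat r}\Big).$$

Here $\hat r\le r\le\hat r+C_0\eta$, and $\hat r=r$ if $p\le1$. This proves (i). Dividing the gaps by $\theta\tau'$ proves (ii)–(iv). The remaining assertions are read off from the paths just found. □

## 6 Arbitrary initial conditions

To prove stability, we must show that every fluid solution either empties or enters the cycle.

**Lemma 6.1.** *Consider any fluid solution of the core.*

*(i) If $p>C_0$, it reaches zero.*

*(ii) If $p\le C_0$, there is a time after which it is a $0$-path, all $y_{e_j}=0$, and $W_B=W_0$ implies that the core is empty. At some later time $W_B=W_A$, and either $W_A=W_0$ or $W_A>W_{A-1}$.*

**Proof:** By Lemma 3.2 we may assume that the solution is a $0$-path. Derivatives are taken at times when they all exist. Particles in contact then have equal velocities. Following a chain of contacts back to the first strict gap gives

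$$W_b>W_h\quad\Longrightarrow\quad\dot W_b\le\max\Big\{0,\max_{h<i\le b}\dot Y_i\Big\}. \tag{13}$$

If $r>S$, this shows that $W_0$ catches $W_n$. So let $r\le S$.

By (7) and (9), all $y_{e_j}$ eventually vanish. If $y_A$ and $y_B$ are both positive, then $\dot W_A=\dot W_B=0$, and by (8) both decrease at rate at least one. Hence, after some time $t_0$,

$$y_{e_j}=0\ \text{ for all } j,\qquad\min(y_A,y_B)=0.$$

From then on, $y_B>0$ implies $\dot W_A\ge1$, and so all gates of group $B$ have negative free velocity.

We claim that after $t_0$,

$$\dot Y_b<\dot Y_G\quad\text{for every unit } b\ne G \text{ of group } G. \tag{14}$$

By (8), this is clear except for the units $\alpha_i'$ with label $j\ge1$. For these it suffices to show that $\dot U_j\ge-\dot W_B$. Since $\dot W_{e_j}\ge\dot Y_{e_j}$, we have $\dot U_j\ge\dot W_{\beta_j}-\dot W_{\beta_j'}$. If the right side is negative, then $W_{\beta_j'}$ is driven by its own gate, so $0<\dot W_{\beta_j'}=\dot Y_{\beta_j'}<\dot Y_B$. This forces $y_B=0$, and hence $\dot W_B\ge\dot Y_B>\dot W_{\beta_j'}$. The claim follows.

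For (i), put

$$Z=(W_A-W_0)/\bar V_A+(W_B-W_0)/\bar V_B .$$

If $W_0=W_A<W_B$, then $\dot W_A=r$, and (13) gives $\dot W_B=0$. If $W_A>W_0$ and $\dot W_A>0$, then (13) and (14) give $\dot W_A+a_A\dot W_B\le\bar V_A$. If $\dot W_A=0$, they give $\dot W_B\le\bar V_B$. In the last two cases $\dot W_A/\bar V_A+\dot W_B/\bar V_B\le1$. By (10), $Z$ decreases at a fixed rate while positive. So eventually $W_B=W_0$. The units $e_j$, whose free speeds are below one, are then caught.

For (ii), note that $\dot W_A+a_A\dot W_B\ge V_A-O(\eta)$ after $t_0$. This follows from (8) if $y_A=0$, and otherwise $\dot W_B\ge1$. Whenever

$$Z':=W_n-W_B-(W_A-W_0)/a_A$$

is positive, (13) gives $\dot W_n\le\kappa_mH$, and so $a_A\dot Z'\le-1/(2k)+O(\eta)<0$. Thus eventually $Z'\le0$, after which $W_B=W_0$ implies $W_n=W_0$.

Next, for all $t$ with $W_0(t)>W_n(t_0)$, we show that

$$W_G(t)>\underline W_G(t)\quad\Longrightarrow\quad W_G(t)>W_{G-1}(t). \tag{15}$$

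Otherwise, put $w=W_G(t)$, and let $b\ne G$ be the first unit of the group with $W_b(t)=w$. Let $s\in(t_0,t]$ be the time at which $W_b$ first reaches $w$. Then $X_b(s)=w>W_{b-1}(s)$, so gate $b$ moves freely just before $s$. By (14), $X_G(s)>X_b(s)=w$. This contradicts $W_G(t)=w$.

It remains to exclude that $W_B>W_A$ at all large times. Suppose this holds, and that $y_B(s)>0$ at such a time $s$. As long as $y_B>0$, the particle $W_B$ is at rest, and (4) and (5) give

$$X_B(t)\le\max\{X_B(s),W_A(t)\}<W_B(t).$$

So $y_B$ never vanishes and $W_B$ stays at rest forever, which contradicts $W_B\ge W_0$. Hence $y_B=0$ at all large times. By (15), gate $B$ then moves freely, and $0\le\dot W_B\le S-a_B\dot W_A$. This gives $\dot W_A<1$, which contradicts $W_A\ge W_0$.

Therefore $W_B=W_A$ at arbitrarily large times, and (15) with $G=A$ completes the proof. □

## 7 Iterating a piecewise affine map

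A map is *piecewise affine* if each coordinate is built from affine functions by finitely many linear combinations, maxima and minima. We write $\|\cdot\|$ for the maximum norm.

We now choose the $c_{ji}$ so that the line iterates such a map. The population grows while the iterates stay in a cube, and collapses after they leave a larger cube.

**Theorem 7.1: (Realization of a map).** *Let $F:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be piecewise affine. There are a line and constants $\gamma>1$, $\chi>1$ and $C$ such that the following hold, with $p=\gamma(1-\rho)$.*

*(i) The line is stable if $p\ge1$. It is also stable if $0<p<1$ and $F(\cdot,p)$ has no infinite orbit in $\{\|z\|\le1\}$.*

*(ii) Let $0<p\le1/2$, $N\ge C$ and $z_0\in\mathbb R^d$. Suppose that every sequence $z_0,z_1,\dots,z_T$ with*

$$\|z_{l+1}-F(z_l,p)\|\le N^{-1/4}\chi^{-l} \tag{16}$$

*stays in $\{\|z\|\le1/2\}$. If the line is stable, then in steady state*

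$$P(|x|\le M)\le e^{C(M+N)}/T\quad\text{for all } M\ge0. \tag{17}$$

*If the hypothesis holds for all $T$ with the same $N$ and $z_0$, the chain is transient.*

*(iii) The route and priorities depend only on the form of the expression for $F$, and not on the values of its coefficients. The service rates can be taken rational if these coefficients are rational.*

**Proof:** *The circuit.* Adjoin a flag $\varphi$ to $z$, and put $w=(z,\varphi)$. Let $\Psi(w,v_0)$ have the components

$$F(z,v_0)\ \text{ clipped to }[-2,2]^d,\qquad \max\{4\varphi-1,\ 2\|z\|-1,\ 2v_0-1\}\ \text{ clipped to }[0,1].$$

Encode $w$ by an invertible affine map that sends the range of $\Psi$ into $[0,1/4]^{d+1}$.

Using $a=a^+-(-a)^+$ and $\max(a,b)=a+(b-a)^+$, compute the encoded $\Psi$ by a circuit with layers $0,1,\dots,D$. Each node is the positive part of an affine function of $v_0$ and the preceding layer. Rescale the intermediate nodes so that they are at most $1/4$ whenever layer $0$ lies in $[-1,1]^{d+1}$ and $v_0\in[0,1]$. Identify layer $D$ with layer $0$, and number the nodes $2,\dots,m-1$. Add a node $1$ that is identically zero, and a node $m$ equal to $(\varphi-2/3)^+$, with $\varphi$ read from layer $0$.

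Each of these affine functions is a linear combination of the quantities $1-u$, one for each label, where label $1$ supplies the constant. For $j\ge2$, write each coefficient as the sum of a positive and a negative number, and assign these to the earlier and later index with that label. Put $c_{1i}=0$. This defines the $c_{ji}$. In Section 4, take $\eta$ small enough for the circuit as well, and take $\Lambda$ with

$$\Lambda^D(1-\eta\theta/4)<1. \tag{18}$$

The set of nonzero weights depends only on $m$, and all the choices can be rational. This proves (iii).

*Proof of (i).* By Lemmas 2.1 and 6.1, we need only consider $p\le C_0$ and a fluid solution to which Lemma 5.2 applies with $\epsilon=0$. That lemma then applies repeatedly. It suffices to show that the successive scales $\tau_l$ are summable. The cycles then accumulate at a finite time, at which $W_B=W_0$ and the core is empty.

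Let $w^l=(z^l,\varphi^l)$ be decoded from layer $0$ at the start of cycle $l$. Applying Lemma 5.2(ii) and (iii) one layer at a time gives

$$w^{l+D}=\Psi(w^l,v_0)+O(\eta)\qquad(l\ge1). \tag{19}$$

Suppose that $\varphi^l\ge1/2$ for some $l\ge1$. Then $\varphi\ge1-O(\eta)$, and hence $v_m\ge1/4$, in cycles $l+D,l+2D,\dots$. By Lemma 5.2(i) and (18), the scales are summable.

Otherwise $\varphi^l<1/2$ for all $l\ge1$. Then $v_m=0$ in all these cycles, and (19) forces $p<1$ and $\|z^l\|<1$. By Lemma 5.2(iv), (19) is exact for $l\ge2$. The clipping of $F$ is inactive, so $z^2,z^{2+D},\dots$ is an infinite orbit of $F(\cdot,p)$ in the unit cube. This was excluded.

*Proof of (ii).* Consider the state of scale $N$ in which only gates of group $A$ are occupied, $W_{\alpha_i}-W_0=(\sigma_i-r)N$, and each layer stores the values computed from $w^0=(z_0,0)$. Label $0$ stores $p$, and labels $1$ and $m$ store zero. Round the buffer contents to integers.

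From the empty state, the chain can reach this state in $O(N)$ transitions, by filling the gates from last to first. So it does so before emptying again with probability at least $e^{-O(N)}$.

Restart time there. For large $N$, with probability at least $1/2$, all the driving Poisson processes stay within $(N+t)^{2/3}$ of their means for all $t$. On this event, Lemma 3.2 gives an $O((N+t)^{2/3})$-path on each $[0,t]$. By (7) and (9), the same bound holds for the $y_{e_j}$.

We apply Lemma 5.2 inductively. Suppose that each cycle so far has multiplied the scale by at least $\Lambda^{1/2}$. Then cycle $l$ starts at a time $O(\tau_l)$, and we can take

$$\Delta=O(\tau_l^{2/3}),\qquad E=O(\tau_l^{2/3}),\qquad\zeta=c\tau_l .$$

If $v_m=0$, the next scale ratio is $\Lambda+O(\tau_l^{-1/3})\ge\Lambda^{1/2}$. The circuit then advances by one layer, with error

$$O(\tau_l^{-1/3})=O(N^{-1/3}\Lambda^{-l/6}).$$

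Thus, for large $N$ and $\chi=\Lambda^{1/6}$, each sequence $z_0,z^s,z^{s+D},\dots$ with $1\le s\le D$ satisfies (16) as long as the induction continues. By hypothesis it remains in $\{\|z\|\le1/2\}$ for $T$ steps, and no clipping of $F$ occurs. The flag component of $\Psi$ vanishes when $\varphi\le1/4$, $\|z\|\le1/2$ and $p\le1/2$. So the flags remain $O(N^{-1/3})$, and $v_m=0$ persists.

The induction therefore continues for at least $T$ cycles. Each lasts at least one time unit, and the network does not empty during them. If $T$ is arbitrary, the chain is transient. If the line is stable, the mean return time to the empty state is at least $Te^{-O(N)}$, and so

$$P(x=0)\le e^{O(N)}/T .$$

Any state $x$ can be emptied by at most $L|x|$ service completions. By the balance equations, its stationary probability is at most $e^{O(|x|)}P(x=0)$. Summing over the at most $(M+1)^L$ states with $|x|\le M$ proves (17). □

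## 8 Arbitrarily fast growth

We need a map whose orbits all leave the cube when $p>0$, but only after a very long time. It is obtained from a quantity that tends to zero very slowly.

**Definition 8.1: A $g$-slow pair.** Let $g:\mathbb N\to\mathbb N$ be nondecreasing. A piecewise affine map $\Gamma:\mathbb R^d\to\mathbb R^d$ and a linear function $h$ form a *$g$-slow pair* if the following hold.

(a) $\limsup_l h(z_l)\le0$ along every infinite orbit of $\Gamma$ in the unit cube.

(b) There is a $z_0$ with this property. For every $\chi>1$ and all sufficiently small $p>0$, every sequence from $z_0$ with $\|z_{l+1}-\Gamma(z_l)\|\le p^2\chi^{-l}$ satisfies $\|z_l\|\le1/2$ and $h(z_l)\ge p$ for $l\le g(\lceil1/p\rceil)$.

**Lemma 8.2.** *(i) Every $g$ has a $g$-slow pair, given by an expression whose form does not depend on $g$.*

*(ii) Every computable $g$ has a $g$-slow pair with rational coefficients.*

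**Proof:** Part (ii) is proved in the Appendix. For (i), choose increasing powers $q_i$ of $3$ with

$$q_{i+1}\ge q_i^2,\qquad q_{i+2}\ge100\,q_i\,g(32q_{i+1}).$$

For $\nu=0,1$, put $\omega_\nu=\sum_{i\equiv\nu\ (\mathrm{mod}\ 2)}1/q_i$. These numbers are irrational. On states $(w_0,w_1,h_0,h_1)\in\mathbb C^2\times\mathbb R^2$, let $\Gamma$ rotate $w_\nu$ through the angle $2\pi\omega_\nu$, and replace $h_\nu$ by $\min(h_\nu,|\mathrm{Re}\,w_\nu|)$. Let $h=h_0+h_1$. Property (a) holds because the orbits of an irrational rotation are dense in their circles.

For (b), start with $w_\nu=h_\nu=1/4$. Given a small $p$, choose $i$ with

$$1/(32q_{i+1})<p\le1/(32q_i),$$

and let $\nu$ have the parity of $i$. Then $\omega_\nu$ is within $2/q_{i+2}$ of a multiple $\omega'$ of $1/q_i$. Since $q_i$ is odd, $|\cos2\pi l\omega'|\ge1/q_i$ for all $l$. For $l\le g(32q_{i+1})$, the exact orbit therefore has $|\mathrm{Re}\,w_\nu|\ge1/(8q_i)\ge4p$, and so $h\ge4p$. Rotations and minima do not amplify errors, so a perturbed orbit stays within $O(p^2)$ of the exact one. □

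**Theorem 8.3: (Stability imposes no growth law).** *For every $f:\mathbb N\to\mathbb N$ there is a re-entrant line, with Poisson arrivals, exponential service times and preemptive buffer priorities, that is stable for every $\rho\in(0,1)$ and satisfies (1). In addition:*

*(i) The route and the priorities can be the same for all $f$, with real service rates depending on $f$.*

*(ii) If $f$ is computable, the service rates can instead be rational, with a route and priorities depending on $f$.*

**Proof:** We may assume that $f$ is nondecreasing. Put $g(n)=2^{\,n(f(n^2)+n^8)}$, and take a $g$-slow pair from the corresponding part of Lemma 8.2. Apply Theorem 7.1 to

$$F\big((z,a),p\big)=\big(\Gamma(z),\ (a+p-h(z))^+\big).$$

Let $p>0$. Along an infinite orbit in the unit cube, (a) would make $a$ eventually increase by at least $p/2$ at each step. So there is no such orbit, and the line is stable for every $\rho<1$.

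Now let $p$ be small, and put $n=\lceil1/p\rceil$, $N=p^{-8}$ and $T=g(n)$. Consider a sequence from $(z_0,0)$ satisfying (16). By (b), it has $\|z\|\le1/2$ and $h\ge p$ for $T$ steps. During this time $a$ only accumulates errors, so $a=O(p^2)$. Hence (17) applies. Since $\lceil1/(1-\rho)\rceil=\lceil\gamma/p\rceil\le n^2$ for small $p$,

$$P\Big(|x|\le f\big(\lceil1/(1-\rho)\rceil\big)\Big)\le e^{C(f(n^2)+n^8)}/g(n)\longrightarrow0 .$$

Assertions (i) and (ii) follow from Theorem 7.1(iii). □

These lines have one bottleneck, the last station, and the growth takes place in the core. They can also be balanced. Append one further visit, of lowest priority, to each of the other stations, with a mean service time that raises its load to $\rho$. These visits do not affect the core, and in the fluid model they drain in turn once the core is empty. So Theorem 8.3 also holds with all stations equally loaded.

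## 9 Consequences for functional bounds

**Theorem 9.1: (No pole of finite order).** *There is a line with rational service rates, stable for every $\rho<1$, with the following properties.*

*(i) No bound $E|x|\le\sum_{m=-1}^MJ_m(1-\rho)^{-m}$ holds for all $\rho$ near one, whatever $M$ and $J_m$ are.*

*(ii) Consider any system of constraints that is semialgebraic in $\rho$, $J$ and finitely many other unknowns, and whose solvability implies $E|x|\le J$. It is infeasible for all $\rho$ in some interval $(\rho_0,1)$.*

**Proof:** Take $f(n)=2^n$ in Theorem 8.3(ii). This gives (i).

For (ii), the feasible pairs $(\rho,J)$ form a semialgebraic set, by the Tarski–Seidenberg theorem. If feasible loads came arbitrarily close to one from below, they would fill an interval $(\rho_0,1)$. The infimum of $J$ would be a semialgebraic function on that interval. Such a function is $O((1-\rho)^{-M})$ for some $M$, see [18, §2.6]. This contradicts (i). □

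Part (i) shows that, for this line, raising $M$ in [4, §9] with $\rho'=1$ never produces an upper bound. Part (ii) covers the upper bound program of [4, Theorem 4.1] and its copositive refinement, with or without the removal of transient faces.

The functional bounds of [4] are sought on an interval of loads $[0,\rho')$. The stable loads need not form such an interval.

**Theorem 9.2: (Stability is not monotone in the arrival rate).** *For every $n$ there are a line with rational service rates and loads $0<\rho_1<\dots<\rho_{2n}<1$ such that the line is transient at $\rho_i$ for odd $i$, and stable at $\rho_i$ for even $i$.*

**Proof:** Choose rationals $1/2\ge p_1>\dots>p_{2n}>0$. Let $\psi$ be a rational piecewise affine function with $\psi(p_i)=0$ for odd $i$ and $\psi(p_i)=2$ for even $i$. Apply Theorem 7.1 with $d=1$ and $F(z,p)=\psi(p)$. For even $i$, every orbit leaves the unit interval in one step. For odd $i$, the hypothesis of part (ii) holds for all $T$, with $z_0=0$ and $N$ large. □

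## 10 Concluding remarks

A buffer priority policy can be stable at every load, with all moments finite, and still obey no prescribed bound in heavy traffic. A feasible functional bound program therefore certifies strictly more than stability throughout the capacity region.

The lines constructed here have many stations and exactly tuned service rates. We have not determined how few stations suffice, or which growth rates can occur on an open set of service rates.

## Appendix: A slow pair with rational coefficients

We prove Lemma 8.2(ii). Take a counter machine $\mathcal M$ that, started from zero counters, does the following for $j=0,1,2,\dots$. It computes $g(5^{j+3})$, counts this number down, and then increments a distinguished counter. This counter tends to infinity, but is at most $j$ during the first $g(5^{j+3})$ steps.

Property (a) concerns all orbits. We therefore need a machine that performs arbitrarily long correct runs of $\mathcal M$, whatever its initial configuration.

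**The machine.** It has a finite control and finitely many stacks, each an infinite word. In one step it reads the top symbols, and pushes or pops at most one symbol on each stack.

There is one stack for each counter of $\mathcal M$, and there are two further stacks $U$ and $V$. Their symbols are *tokens* and *markers*. The *count* of such a stack is the number of tokens above its first marker, possibly infinite. A call stack saves the return point and the state of $\mathcal M$ during calls of the following procedure $R(U,V)$.

1. Push a marker on $V$ and on each counter stack. Put $\mathcal M$ in its initial state.
2. While $U$ shows a token: pop it, call $R(V,U)$, perform one step of $\mathcal M$, and push a token on $V$.
3. While $V$ shows a token: pop it, pop one token from each counter stack that shows one, call $R(V,U)$, and push a token on $U$.
4. Pop $V$ and each counter stack, and return.

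The main program repeatedly calls $R(U,V)$ and then pushes a token on $U$.

The *size* of a call is the count of its first argument. A call of finite size $n$ makes calls of sizes $0,\dots,n-1,n-1,\dots,0$. By induction, it performs $n$ steps of $\mathcal M$ from zero counters, and returns with all stacks restored. It takes at least $2^n$ steps, and raises the stacks by $O(n^2+1)$ symbols. A call of infinite size runs $\mathcal M$ from zero counters forever.

*Every run contains calls of arbitrarily large or infinite size.* Suppose instead that all sizes are at most $n_0$. Then all calls made during the run return, and control never enters the main program. The instance of $R$ that is active initially must return. Indeed, loop 2 makes calls of increasing size, and loop 3 makes calls of decreasing size. The same holds for the instance that is then resumed, and so on forever.

Let $n_i$ be the count of the first argument at the $i$th of these returns. The resumed instance finds these $n_i$ tokens on its stack $V$. It reaches the test of loop 3 with at least $n_i$ tokens there, so $n_i\le n_0+1$. It moves them all to $U$, and it also pushes one extra token on resumption. Hence $n_{i+1}\ge n_i+1$, a contradiction.

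Thus, in every run, the distinguished stack shows arbitrarily many newly pushed tokens.

**The map.** For a stack with symbols $1,\dots,s$, represent the push of symbol $a$ by

$$\xi\mapsto(2a-1+\xi)/(2s+1)$$

on $[0,1]$, and its pop by the inverse. The images of $[0,1]$ are disjoint closed intervals, and every infinite word has a code at a fixed positive distance from their endpoints. Let the token be symbol $1$ of two, so that its push has fixed point $1/4$. After $j$ tokens are pushed, $|\xi-1/4|\le5^{-j}$. A stack of count at most $j$ has $|\xi-1/4|\ge5^{-j-1}$.

Code the control states by the midpoints of disjoint closed intervals. One step of the machine is then a rational affine map on each of finitely many disjoint closed boxes. Extend it to a rational piecewise affine map on the whole space, and adjoin two coordinates:

- The first is set to a rational piecewise affine function that equals $2$ outside the boxes and $0$ near all codes of configurations.
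- The second, $h$, is replaced by $\min(h,|\xi-1/4|)$, where $\xi$ is the coordinate of the distinguished stack.

Scale the machine coordinates by $1/4$. This defines $\Gamma$.

An infinite orbit in the unit cube never leaves the boxes. Decode each initial stack coordinate by popping for as long as it lies in a symbol interval, and complete the word arbitrarily if this stops. The orbit follows the run from this configuration, since exposing a completed symbol would mean leaving the boxes. Hence $\inf_l|\xi_l-1/4|=0$, which proves (a).

For (b), start in the main program with $h=1/4$, the other adjoined coordinate zero, and only markers on the token stacks. No stack ever falls below its initial height, and at step $l$ the heights are $O(\log^2(l+2))$. An error made at that step is later magnified by at most $\exp(O(\log^2(l+2)))$, since pushes and pops cancel. Because

$$\sum_l\chi^{-l}\exp\big(O(\log^2(l+2))\big)<\infty,$$

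induction shows that, for small $p$, a perturbed orbit stays in the correct boxes and within $O(p^2)$ of the exact run.

Choose $j$ with $5^{-j-3}<p\le5^{-j-2}$. For $l\le g(\lceil1/p\rceil)\le g(5^{j+3})$, the distinguished count is at most $j$. Therefore

$$h\ge5^{-j-1}-O(p^2)\ge p,$$

which proves (b). □
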